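\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is Direct Dimension Augmentation Enough?\\ A Sharp Threshold at Outside Degree Two\\ for Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sensor network localization (SNL), $n$ sensors in $\R^d$ are located by minimizing the sum of the $c$-th powers of the errors in the squared distances.
This non-convex problem can be enlarged directly, by letting the sensors move in $\R^k$, or by semi-definite relaxation (SDR), which uses of order $n^2$ variables.
For every $c\ge1$ and $d\ge2$, we determine how fast $k$ must grow with $n$ to remove all spurious local minimizers when all distances are known.
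If $c\ge2$, then $k\ge4c^2d$ suffices for all sensors and anchors.
If $1\le c<2$, a range that includes the loss of the standard SDR, then spurious local minimizers exist in dimension $\lfloor n/12\rfloor$ on an open set of instances that the SDR solves exactly.
The lower bound also holds for the Huber loss.
The upper bound extends to noisy data and to every network whose SDR has a linear error bound.
In particular, for $c\ge2$ a dimension independent of $n$ suffices for random unit-disk networks of any fixed radius.
\end{abstract}

\section{Introduction}

The SNL problem asks for the positions of $n$ sensors in $\R^d$, given the positions of some anchors and some of the distances between the nodes.
The simplest approach minimizes a loss function with one term $|\Vert x_i-x_j\Vert^b-d_{ij}^b|^c$ for each known distance $d_{ij}$.
Following Lei, Zhang and Ye \cite{lzy}, we call $b$ the inside degree and $c$ the outside degree.
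Throughout, $b=2$ and $c\ge1$.
The choice $c=2$ is the squared-stress of multidimensional scaling, and $c=1$ is the loss behind the SDR of Biswas and Ye \cite{by}.

There are two ways to add variables to this problem.
The \emph{direct}, or first-order, dimension augmentation keeps the loss and lets the sensors move in $\R^k$ with $k>d$.
The SDR, a second-order augmentation, treats the inner products of the positions as new variables.
Lei, Zhang and Ye proved that the first is non-convex with high probability, whereas the second is always convex.
They regarded this as a failure of the first-order augmentation and a blessing of the second-order one.

A non-convex function, however, need not have spurious local minimizers.
We therefore ask how large $k$ must be for all of them to disappear.
If a bounded $k$ suffices, then $O(n)$ variables do the work of the SDR.
If $k$ must be proportional to $n$, then the direct augmentation needs as many variables as the SDR, up to a constant factor.
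We show that both cases occur and that the outside degree decides between them.

\medskip
\noindent\textbf{Related works}

So and Ye \cite{sy} characterized the instances on which the SDR is exact.
Javanmard and Montanari \cite{jm} proved error bounds for a semi-definite method on random geometric graphs.

The direct augmentation is a Burer--Monteiro factorization \cite{bm}, and its landscape has been studied for $c=2$ without anchors.
Spurious local minimizers exist for $k=d$, even on the complete graph \cite{song,cmrb}.
For that graph, Criscitiello, McRae, Rebjock and Boumal \cite{cmrb} excluded them for $k\gtrsim d+\sqrt{dn}$, Criscitiello \cite{cris} for $k\ge2(d+1)$, and Yan and Zhao \cite{yz} for $k\ge d+1$.
These proofs rest on an identity special to the complete graph and the quadratic loss, and \cite{yz} makes no claim for anchors, missing edges or noise.
An extension to Gaussian points with a few missing edges is described in \cite[Section 2]{cris}.
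We know of no earlier low-dimensional guarantee for $c\ne2$, and of no earlier lower bound on $k$ that grows with $n$ on the complete graph.

Spurious minimizers of rank proportional to $n$ are known for max-cut \cite{osv}.
Sharp spurious minimizers of a non-smooth empirical loss are studied in \cite{wdj}.
Our lower bound was suggested by the fact that orthonormal bases minimize the $p$-frame potential for $p<2$ \cite{eo}.
The descent directions in our upper bound combine two known devices: regression residuals \cite{cmrb,mcrae}, and the averaged tangential directions used for synchronization \cite{mtg,mb}.

\medskip
\noindent\textbf{Our contributions}
\begin{itemize}
\item Let $K_c(n,d)$ be the dimension from which on no complete network with at most $n$ sensors has a spurious local minimizer.
Our main theorem, Theorem \ref{main}, states that for $d\ge2$ and $n\ge12d$,
\[
\frac n{12}<K_c(n,d)\le n+d\quad(1\le c<2),
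\qquad
K_c(n,d)\le\lceil4c^2d\rceil\quad(c\ge2).
\]
Thus the conclusion drawn in \cite{lzy} holds in a strong form exactly when $c<2$.
The one extra dimension of \cite{yz} becomes a number proportional to $n$ as soon as the exponent is lowered.

\item The lower bound holds for prescribed anchors and on open sets of sensor positions (Theorem \ref{lower}).
For $c=1$ and for the Huber loss, a single network has spurious local minimizers in every dimension from $d$ to $n/12$.
For each fixed dimension, they also occur with high probability for uniformly random sensors in a suitable region (Theorem \ref{random}).

\item The upper bound allows anchors, missing edges and noise (Theorem \ref{upper}).
For $c\ge2$, in the random model where \cite{lzy} proves non-convexity, all local minimizers are global in a dimension independent of $n$ (Theorem \ref{disk}).
In the special case treated in \cite{yz}, our constant is worse than theirs.
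\end{itemize}

\noindent\textbf{Outline of the paper}

Section \ref{prelim} fixes the notation.
Section \ref{below} treats $c<2$, and Section \ref{above} treats $c\ge2$.
Section \ref{threshold} proves the main theorem and compares the two augmentations.
Section \ref{conclusion} lists open questions.

\section{Preliminaries}\label{prelim}

We write $\Vert\cdot\Vert$ for the Euclidean norm, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $e_1,\dots,e_k$ for the standard basis of $\R^k$.
For $k\ge d$, we identify $\R^d$ with $\R^d\times\{0\}\subseteq\R^k$.
For any family of vectors $(x_i)$, we put $x_{ij}=x_i-x_j$.

A \textit{framework} consists of a graph $G=(V,E)$ and true positions $p_i\in\R^d$ for $i\in V$.
The nodes are $n$ sensors and $m\ge1$ anchors, and no edge joins two anchors.
The framework is \textit{complete} if every other pair is an edge.
By translation, the case $m=1$ is equivalent to the problem without anchors.

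A \textit{configuration} in dimension $k\ge d$ is a family $x=(x_i)_{i\in V}$ in $\R^k$ with $x_i=p_i$ for all anchors $i$.
For all $i,j\in V$, let
\[
\Delta_{ij}=\Delta_{ij}(x)=\Vert x_{ij}\Vert^2-\Vert p_{ij}\Vert^2 .
\]

The \textit{loss function} in dimension $k$ is the following function of the sensor positions:
\[
\loss_k(x)=\sum_{\{i,j\}\in E}|\Delta_{ij}(x)|^c .
\]
Its minimum is $0$.
A local minimizer with positive loss is \textit{spurious}.
For $c\ge2$ the loss is $C^2$, and a \textit{second-order critical point} is a configuration with zero gradient and positive semi-definite Hessian.

For a symmetric array $\Delta$ and a family of vectors $w$, we use the norms
\[
|\Delta|_V=\Big(\sum_{(i,j)\in V\times V}|\Delta_{ij}|^c\Big)^{1/c},
\qquad
|w|_c=\Big(\sum_{i\in V}\Vert w_i\Vert^c\Big)^{1/c}.
\]
We define $|\Delta|_E$ like $|\Delta|_V$, with the sum restricted to the ordered pairs that are edges.

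A framework is \textit{$\Lambda$-stable}, where $\Lambda\ge1$, if $|\Delta(x)|_V\le\Lambda|\Delta(x)|_E$ for every configuration $x$ in every dimension.
Every complete framework is $1$-stable, because $\Delta$ vanishes on pairs of anchors.

In the \textit{unit-disk SNL case} $(U,r,n,a)$ of \cite{lzy}, the anchors $a$ are given points of a region $U\subseteq\R^d$.
The $n$ sensors are independent and uniform in $U$.
Two nodes, not both anchors, are joined when their distance is at most $r$.
Our regions are always bounded, open and connected.

\section{Failure of Direct Dimension Augmentation below Outside Degree Two}\label{below}

In this section, $1\le c<2$ and $d\ge2$.

The plan is as follows.
We construct a wrong configuration in $\R^k$ in which the forces balance and the pairs of exactly correct length form an infinitesimally rigid graph.
A non-trivial displacement of size $t$ then costs order $t^c$ on those pairs and gains at most order $t^2$ on the others.
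Since $c<2$, the configuration is a local minimizer.
We then show that it survives perturbation and random sampling.

\subsection{A Landscape Example with Six Sites}

Fix $k\ge2$ and positive integers $\mu_1,\dots,\mu_k$, all equal to $1$ if $c>1$.
Put $N=2\sum_l\mu_l$.
In $\R^2\subseteq\R^d$, let $t_1,t_2,t_3$ be the vertices of an equilateral triangle of side $\sqrt2$ centered at the origin.
Let $z_1$ be a point of this plane at distance $1$ from $t_1$, to be chosen in Lemma \ref{balance}.
Let $z_2,z_3$ be its images under the rotations about the origin that take $t_1$ to $t_2,t_3$.
These six \textit{sites} are distinct and have norm less than $2$.

Let $T$ consist of six groups $A_1,A_2,A_3,Z_1,Z_2,Z_3$ of $N$ nodes each.
Every node has a true position $q_i\in\R^d$ and a wrong position $y_i\in\R^k$.
\begin{itemize}
\item In $A_\alpha$, all nodes have $q_i=t_\alpha$.
For each $l$, exactly $\mu_l$ of them have $y_i=e_l$, and $\mu_l$ have $y_i=-e_l$.
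\item In $Z_\alpha$, all nodes have $q_i=z_\alpha$ and $y_i=0$.
\end{itemize}
For now all nodes are free, and we study
\[
F(x)=\sum_{\{i,j\}\subseteq T}\big|\Vert x_{ij}\Vert^2-\Vert q_{ij}\Vert^2\big|^c .
\]
Put $R_{ij}=\Vert y_{ij}\Vert^2-\Vert q_{ij}\Vert^2$.
Let $H$ consist of the pairs between $A_\alpha$ and $Z_\alpha$, and of the pairs between $A_\alpha$ and $A_\beta$, $\alpha\ne\beta$, whose wrong positions lie on different axes.
Then $R_{ij}=0$ on $H$.
Two nodes of $A_1$ on different axes have $R_{ij}=2$, so $F(y)>0$.

A displacement is \textit{trivial} if it has the form $v_i=Sy_i+h$, with $S$ skew-symmetric and $h\in\R^k$.

\begin{lem}\label{rigid}
For each $i\in T$, the vectors $y_{ij}$ with $\{i,j\}\in H$ span $\R^k$.
If $\ip{y_{ij}}{v_{ij}}=0$ for all $\{i,j\}\in H$, then $v$ is trivial.
\end{lem}
\begin{proof}
For a node at $0$, the vectors include all $e_l$.
For a node at $\pm e_l$, they include $\pm e_l$ and $\pm e_l-e_{l'}$ for all $l'\ne l$.
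This proves the first claim.

Two nodes with the same group and wrong position have the same neighbors in $H$.
By the first claim, they have the same displacement.
Write the displacement of $Z_\alpha$ as $h^\alpha$, and that of the nodes of $A_\alpha$ at $\epsilon e_l$ as $\xi^\alpha_l+\epsilon\zeta^\alpha_l$, where $\epsilon=\pm1$.
The pairs between $A_\alpha$ and $Z_\alpha$ give
\begin{equation}\label{r1}
\ip{e_l}{\xi^\alpha_l}=\ip{e_l}{h^\alpha},\qquad \ip{e_l}{\zeta^\alpha_l}=0 .
\end{equation}
For $\alpha\ne\beta$, $l\ne l'$ and all signs $\epsilon,\epsilon'$, we have
\[
\ip{\epsilon e_l-\epsilon'e_{l'}}{\xi^\alpha_l-\xi^\beta_{l'}+\epsilon\zeta^\alpha_l-\epsilon'\zeta^\beta_{l'}}=0 .
\]
The coefficients of $\epsilon$ and of $\epsilon\epsilon'$ must vanish, so
\begin{equation}\label{r2}
\ip{e_l}{\xi^\alpha_l}=\ip{e_l}{\xi^\beta_{l'}},\qquad
\ip{e_{l'}}{\zeta^\alpha_l}=-\ip{e_l}{\zeta^\beta_{l'}} .
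\end{equation}
Any two values of $\alpha$ can be compared with the same third value $\beta$.
Hence the left-hand sides in \eqref{r2} do not depend on $\alpha$.
Call them $h_l$ and $S_{l'l}$, and set $S_{ll}=0$.
Now \eqref{r1} and \eqref{r2} show that $\xi^\alpha_l=h^\alpha=h$, that $\zeta^\alpha_l=Se_l$, and that $S$ is skew-symmetric.
\end{proof}

\begin{lem}\label{balance}
One can choose $z_1$, numbers $\omega_{ij}=\omega_{ji}$ and $\kappa_0>0$ such that $\sum_j\omega_{ij}y_{ij}=0$ for all $i$, and
\begin{equation}\label{subgrad}
|R_{ij}+s|^c\ge|R_{ij}|^c+c\,\omega_{ij}s+\kappa_0\mathbf 1_{\{i,j\}\in H}|s|^c
\qquad\text{for all } s\in\R .
\end{equation}
If $c=1$, the point $z_1$ does not depend on $k$ or on the $\mu_l$.
\end{lem}
\begin{proof}
Let $\psi(s)=\operatorname{sgn}(s)|s|^{c-1}$, with $\psi(0)=0$.
Between $Z_\alpha$ and the nodes of $A_\alpha$ on axis $l$, set $\omega_{ij}=\lambda_l$, where $\lambda_l=0$ if $c>1$ and $\lambda_l=1-4\mu_l/N$ if $c=1$.
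On all other pairs, set $\omega_{ij}=\psi(R_{ij})$.
Since $0<2\mu_l<N$, we have $|\lambda_l|<1$.
So \eqref{subgrad} holds on $H$ with $\kappa_0=\min_l(1-|\lambda_l|)$, and off $H$ by convexity.

The weights do not change when a coordinate of $\R^k$ is reflected.
Therefore $\sum_j\omega_{ij}y_{ij}$ vanishes for $i\in Z_\alpha$ and is a multiple of $y_i$ for $i\in A_\alpha$.
Suppose that $i\in A_\alpha$ lies on axis $l$.
Its own group contributes $(N-2\mu_l)2^{c-1}+2\mu_l4^{c-1}$ to this multiple.
The opposite nodes of the other two groups $A_\beta$ contribute $4\mu_l2^{c-1}$.
After adding the three groups $Z_\beta$, the multiple is
\begin{equation}\label{force}
2^{c-1}(N+2\mu_l+2^c\mu_l)+N\lambda_l+N\Phi(z_1),
\end{equation}
where $\Phi(z)=\psi(1-\Vert z-t_2\Vert^2)+\psi(1-\Vert z-t_3\Vert^2)$.

The points $z^\pm=t_1\pm t_1/\Vert t_1\Vert$ have squared distance $3\pm\sqrt6$ from both $t_2$ and $t_3$.
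If $c=1$, take $z_1=z^+$.
Then $\Phi(z_1)=-2$, and \eqref{force} vanishes for all $l$.

If $c>1$, then $N=2k$, and \eqref{force} is independent of $l$ and continuous in $z_1$.
It is positive at $z^-$, since $3-\sqrt6<1$.
At $z^+$ we have $\Phi\le-2\cdot4^{c-1}$, so \eqref{force} is at most
\[
2^{c-1}\big(2k+2-(2k-1)2^c\big)<2^{c-1}(4-2k)\le0 .
\]
Hence it vanishes somewhere on the unit circle about $t_1$.
\end{proof}

For the random case, we need a growth estimate that is uniform when the nodes are duplicated.
Let $T_M$ contain $M$ copies of each node of $T$, with the same $q$ and $y$.
Define $F_M$ on $T_M$ as $F$ was defined on $T$, so that $F_M(y)=M^2F(y)$.

Let $x_i\in\R^k$ be given for $i\in T_M$.
We say that $x$ is \textit{$\rho$-close} if $\max_i\Vert x_i-g_0(y_i)\Vert\le\rho$ for some isometry $g_0$ of $\R^k$.
An \textit{alignment} of $x$ is an isometry $g$ that minimizes $\sum_i\Vert x_i-g(y_i)\Vert^2$, together with the displacement $v_i=g^{-1}(x_i)-y_i$.
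Finally, for $\tau\in T$ and $u\in\R^k$, put
\[
f_\tau(u)=\sum_{\sigma\in T}\big|\Vert y_{\tau\sigma}+u\Vert^2-\Vert q_{\tau\sigma}\Vert^2\big|^c .
\]
In the rest of this section, $C$ denotes constants that depend only on $c$ and on the example.

\begin{lem}\label{growth}
There are $\kappa,\rho,\rho_0\in(0,1)$, independent of $M$, with the following properties.
\begin{enumerate}
\item[(i)] If $x$ is $\rho$-close, then its alignment satisfies $\max_i\Vert v_i\Vert\le\rho_0$ and
\[
F_M(x)\ge M^2F(y)+\kappa M\sum_{i\in T_M}\Vert v_i\Vert^c .
\]
\item[(ii)] If $\Vert u\Vert\le\rho_0$, then $f_\tau(u)\ge f_\tau(0)+\kappa\Vert u\Vert^c$ for all $\tau\in T$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\rho_0\le1/2$ be chosen below, and put $\rho=\rho_0/(2+\sqrt{|T|})$.
If $x$ is $\rho$-close, then $\sum_i\Vert v_i\Vert^2\le M|T|\rho^2$.
So each node of $T$ has a copy with $\Vert v_i\Vert\le\sqrt{|T|}\rho$.
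The displacements of two copies differ by at most $2\rho$, which gives $\max_i\Vert v_i\Vert\le\rho_0$.
Let $\bar v_\tau$ be the mean displacement of the copies of $\tau$.
The first-order condition for $g$ says that $\bar v$ is orthogonal to all trivial displacements.

Put $s_{ij}=2\ip{y_{ij}}{v_{ij}}+\Vert v_{ij}\Vert^2$.
We have $|\ip{y_{ij}}{v_{ij}}|\le\max(|s_{ij}|,\Vert v_{ij}\Vert^2)$ and $\Vert v_{ij}\Vert\le1$, so
\[
|s_{ij}|^c\ge|\ip{y_{ij}}{v_{ij}}|^c-\Vert v_{ij}\Vert^2 .
\]
Sum \eqref{subgrad} with $s=s_{ij}$ over the pairs of $T_M$, using $R_{ij}=\omega_{ij}=0$ for two copies of one node.
The terms linear in $v$ cancel by Lemma \ref{balance}.
Hence
\begin{equation}\label{expand}
F_M(x)-M^2F(y)\ge\kappa_0Q-CM\sum_i\Vert v_i\Vert^2,
\end{equation}
where $Q$ is the sum of $|\ip{y_{ij}}{v_{ij}}|^c$ over all copies of pairs in $H$.

By Jensen's inequality, Lemma \ref{rigid} and the equivalence of norms,
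\begin{equation}\label{means}
Q\ge M^2\sum_{\{\tau,\sigma\}\in H}|\ip{y_{\tau\sigma}}{\bar v_{\tau\sigma}}|^c
\ge C^{-1}M^2\sum_\tau\Vert\bar v_\tau\Vert^c .
\end{equation}
If $i$ is a copy of $\tau$, the spanning property in Lemma \ref{rigid} gives
\[
\Vert v_i\Vert^c\le C\sum_{\sigma:\{\tau,\sigma\}\in H}|\ip{y_{\tau\sigma}}{v_i-\bar v_\sigma}|^c+C\sum_\sigma\Vert\bar v_\sigma\Vert^c .
\]
Multiply by $M$ and sum over $i$.
The first term then contributes at most $CQ$ by Jensen's inequality, and so does the second by \eqref{means}.
Thus $M\sum_i\Vert v_i\Vert^c\le CQ$.
Since $\Vert v_i\Vert^2\le\rho_0^{2-c}\Vert v_i\Vert^c$ and $c<2$, part (i) follows from \eqref{expand} for small $\rho_0$.

The same use of \eqref{subgrad}, with only one node displaced, gives
\[
f_\tau(u)-f_\tau(0)\ge\kappa_0\sum_{\sigma:\{\tau,\sigma\}\in H}|\ip{y_{\tau\sigma}}u|^c-C\Vert u\Vert^2 .
\]
Part (ii) follows from the spanning property, after decreasing $\rho_0$ and $\kappa$.
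\end{proof}

\subsection{Spurious Local Minimizers in Dimension Proportional to $n$}

\begin{thm}\label{lower}
Let $1\le c<2$, $K\ge d\ge2$ and $1\le m\le2K$.
For any $m$ anchors in $\R^d$, there is a non-empty open set of positions of $12K-m$ sensors for which $\loss_K$ of the complete framework has a spurious local minimizer.
If $c=1$, the set can be chosen so that $\loss_k$ has one for every $k$ with $d\le k\le K$.
\end{thm}
\begin{proof}
Use the example with $N=2K$.
If $c>1$, take $k=K$.
If $c=1$, take any $k\in[d,K]$ and any positive integers $\mu_l$ with sum $K$.
In this case the true positions do not depend on $k$.

Translate the sites so that $z_1=0$, and declare $m$ nodes of $Z_1$ to be anchors.
Then $y$ is a configuration, and the loss is $F$.
For sensor positions $x$, let
\[
\delta(x)=\min_{O}\max_{i\text{ a sensor}}\Vert x_i-Oy_i\Vert,
\]
where $O$ ranges over the orthogonal matrices.
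By Lemma \ref{growth}(i) with $M=1$, we have $F(x)\ge F(y)>0$ on the compact set $B=\{\delta\le\rho\}$.
Equality forces $x=g(y)$ for an isometry $g$.
This isometry fixes the anchors at the origin, so $\delta(x)=0$.
Hence the minimum of $F$ on $\{\delta=\rho\}$ is strictly larger than $F(y)$.

Now move the true position of each node, anchors included, by less than $\eta$.
As $\eta\to0$, the new loss converges to $F$ uniformly on $B$.
For small $\eta$, its minimum over $B$ is therefore positive and is attained in the open set $\{\delta<\rho\}$.
This gives a spurious local minimizer.
One $\eta$ works for the finitely many values of $k$.

Given anchors $a_1,\dots,a_m$, choose $\lambda$ with all $\Vert a_i\Vert/\lambda<\eta$.
Apply the above to the anchors $a_i/\lambda$, and multiply all positions by $\lambda$.
This multiplies the loss by $\lambda^{2c}$ and preserves spurious local minimizers.
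\end{proof}

\begin{cor}
Let $\varphi\ge0$ be continuous with $\varphi(0)=0$.
Suppose that, for some $c\in[1,2)$, we have $\varphi(\lambda s)/\varphi(\lambda)\to|s|^c$ uniformly on bounded sets as $\lambda\to\infty$.
Then Theorem \ref{lower} holds for the loss $\sum_{\{i,j\}\in E}\varphi(\Delta_{ij})$.
In particular, its conclusion for $c=1$ holds for the Huber loss and for $\varphi(s)=\sqrt{1+s^2}-1$.
\end{cor}
\begin{proof}
After all positions are multiplied by $\lambda$, the loss is proportional to $\sum\varphi(\lambda^2\Delta_{ij})/\varphi(\lambda^2)$.
For small $\eta$ and large $\lambda$, this function is uniformly close to $F$ on $B$, which is all that the proof requires.
\end{proof}

\subsection{The Unit-Disk SNL Case}

\begin{thm}\label{random}
Let $1\le c<2$ and $K\ge d\ge2$.
There is a bounded, open and connected $U\subseteq\R^d$ with the following property.
For every $r\ge\operatorname{diam}U$ and any given anchors $a$ in $U$, the probability that $\loss_K$ has a spurious local minimizer in the unit-disk SNL case $(U,r,n,a)$ tends to $1$ as $n\to\infty$.
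If $c=1$, this holds simultaneously for all $\loss_k$ with $d\le k\le K$.
\end{thm}
\begin{proof}
Take $N$, $k$ and the $\mu_l$ as in the previous proof, and let $\eta\in(0,1/12)$ be small.
Let $U$ be the union of the open balls of radius $\eta$ about the six sites, joined by thin tubes.
We choose the tubes so that $U$ lies in the ball of radius $3$ about the origin and each of the six balls has probability greater than $1/6-\eta$.

Put $M=\lfloor(1/6-\eta)n/N\rfloor$.
With probability tending to $1$, each ball contains at least $NM$ sensors.
We can then identify $6NM$ sensors with $T_M$ so that $\Vert p_i-q_i\Vert<\eta$.
Let $J$ consist of the other sensors and the anchors.
For large $n$, we have $|J|\le C\eta M$ and $\eta M\ge1$.
The constants $C$ do not depend on $\eta$ or $n$.

Let $B$ be the closed set of configurations whose restriction to $T_M$ is $\rho$-close.
The loss is coercive, because every sensor is joined to an anchor.
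So it has a minimizer $x$ over $B$.
Let $(g,v)$ be an alignment of the restriction of $x$ to $T_M$.
We will show that $\max_i\Vert v_i\Vert<\rho$, so that $x$ is an interior point of $B$.

Placing $T_M$ at $y$ and the other sensors at $0$ shows that
\[
\loss_k(x)\le M^2F(y)+C\eta M^2 .
\]
By Lemma \ref{growth}(i), the pairs inside $T_M$ contribute at least
\[
M^2F(y)+\kappa M\sum_i\Vert v_i\Vert^c-C\eta M^2 .
\]
Hence $\loss_k(x)>0$ for small $\eta$, and
\[
\sum_{i\in T_M}\Vert v_i\Vert^c\le C\eta M,
\qquad
\sum_{i\in T_M,\,j\in J}|\Delta_{ij}|^c\le C\eta M^2 .
\]
For $i\in T_M$ we have $\Vert x_i-g(0)\Vert\le2$, so $\Vert x_j-g(0)\Vert^{2c}\le C(1+|\Delta_{ij}|^c)$ for every $j\in J$.
Together with Jensen's inequality, this gives
\begin{equation}\label{small}
\sum_{i\in T_M}\Vert v_i\Vert\le C\eta^{1/c}M,
\qquad
\sum_{j\in J}\big(1+\Vert x_j-g(0)\Vert^{2c}\big)\le C\eta M .
\end{equation}

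Fix a copy $i$ of a node $\tau$.
Let $f(u)$ be the sum of the terms of the loss that contain $i$, when $x_i$ is replaced by $g(y_\tau+u)$.
Each term is Lipschitz in the true and the current positions on bounded sets.
So \eqref{small} implies
\[
|f(u)-Mf_\tau(u)|\le C\eta^{1/c}M\qquad\text{for }\Vert u\Vert\le\rho_0 .
\]
By \eqref{small}, some copy $i'$ of $\tau$ has $\Vert v_{i'}\Vert\le C\eta^{1/c}$.
Moving sensor $i$ to $x_{i'}$ keeps the configuration in $B$, so $f(v_i)\le f(v_{i'})$.
Lemma \ref{growth}(ii) now yields
\[
\kappa\Vert v_i\Vert^c\le f_\tau(v_i)-f_\tau(0)\le f_\tau(v_{i'})-f_\tau(0)+C\eta^{1/c}\le C\eta^{1/c}.
\]
For small $\eta$, we obtain $\Vert v_i\Vert<\rho$ for all $i\in T_M$.
Therefore $x$ is a spurious local minimizer.
Again, one $\eta$ works for all the values of $k$ considered.
\end{proof}

\section{Success of Direct Dimension Augmentation from Outside Degree Two}\label{above}

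In this section, $c\ge2$ and $d\ge1$.

We first show that each of $p$ and $x$ is close to an affine image of the other, with squared error proportional to $|\Delta|_V$.
We then move the part of $p$ that is missing from $x$ into a subspace where $x$ is thin, and sum the second derivatives over a basis.
The gain is of order $k$, while the cost is only of order $\sqrt{dk}$.

\subsection{Stable Frameworks}

\begin{lem}\label{regress}
Let $p_i\in\R^d$ and $x_i\in\R^k$ be arbitrary for $i\in V$, and put $\Delta_{ij}=\Vert x_{ij}\Vert^2-\Vert p_{ij}\Vert^2$.
There are affine maps $A:\R^k\to\R^d$ and $B:\R^d\to\R^k$ such that
\[
|p-A(x)|_c^2\le\frac{\sqrt d}2|\Delta|_V,
\qquad
|x-B(p)|_c^2\le\frac{\sqrt k}2|\Delta|_V .
\]
\end{lem}
\begin{proof}
By symmetry, it suffices to find $A$.
Choose $A$ to minimize $s=\sum_i\Vert w_i\Vert^c$, where $w_i=p_i-A(x_i)$, and assume $s>0$.
Put $f_i=\Vert w_i\Vert^{c-2}w_i$.
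Optimality gives $\sum_if_i=0$ and $\sum_if_ix_i^T=0$.
Write $w_i=\Vert w_i\Vert\theta_i$ with unit vectors $\theta_i$.
Then
\[
\Gamma:=\sum_if_ip_i^T=\sum_if_iw_i^T=\sum_i\Vert w_i\Vert^c\theta_i\theta_i^T .
\]
This $d\times d$ matrix has trace $s$, so $\Vert\Gamma\Vert_F\ge s/\sqrt d$.
Expanding the squared distances gives
\[
\sum_{i,j}\ip{f_i}{f_j}\Delta_{ij}=2\Vert\Gamma\Vert_F^2 .
\]

Let $c'=c/(c-1)$, so that $c'\le2$ and $\Vert f_i\Vert^{c'}=\Vert w_i\Vert^c$.
The numbers $\pi_i=\Vert w_i\Vert^c/s$ sum to $1$.
By the inequalities of H\"older and Jensen,
\begin{align*}
2\Vert\Gamma\Vert_F^2
&\le|\Delta|_V\,s^{2/c'}\Big(\sum_{i,j}\pi_i\pi_j|\ip{\theta_i}{\theta_j}|^{c'}\Big)^{1/c'}\\
&\le|\Delta|_V\,s^{2/c'}\Big(\sum_{i,j}\pi_i\pi_j\ip{\theta_i}{\theta_j}^2\Big)^{1/2}
=|\Delta|_V\,s^{2/c'-1}\Vert\Gamma\Vert_F .
\end{align*}
Hence $2s^{2-2/c'}\le\sqrt d\,|\Delta|_V$.
This is the claim, since $2-2/c'=2/c$.
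\end{proof}

To include noise, suppose that the measured squared distances are $\Vert p_{ij}\Vert^2+\nu_{ij}$.
The \textit{noisy loss} is $\sum_{\{i,j\}\in E}|\Delta_{ij}-\nu_{ij}|^c$.

\begin{thm}\label{upper}
Let $c\ge2$, and consider a $\Lambda$-stable framework in $\R^d$.
\begin{enumerate}
\item[(i)] If $k\ge4c^2\Lambda^4d$, then every second-order critical point of $\loss_k$ has $\Delta_{ij}=0$ for all $i,j\in V$.
In particular, there is no spurious local minimizer.
\item[(ii)] If $k\ge81c^2\Lambda^4d$, then for every $\nu$, every second-order critical point of the noisy loss in dimension $k$ satisfies $|\Delta|_V\le3\Lambda|\nu|_E$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $x$ be a second-order critical point, with $\nu=0$ in case (i).
Put $R_{ij}=\Delta_{ij}-\nu_{ij}$ on the edges and $\varepsilon=|R|_E$.
Stability gives
\begin{equation}\label{stable}
|\Delta|_V\le\Lambda(\varepsilon+|\nu|_E).
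\end{equation}
So we may assume that $\varepsilon>0$.
Below, $\sum_E$ runs over the ordered pairs that are edges.

\smallskip
\noindent\textit{Step 1: the optimality conditions.}
Let $\omega_{ij}=|R_{ij}|^{c-2}R_{ij}$.
For a family $h$ of scalars or vectors, let $\Omega(h)=\sum_E\omega_{ij}\Vert h_{ij}\Vert^2$, which is the stress energy of \cite{con}.
For every $v$ that vanishes on the anchors, we have $\sum_E\omega_{ij}\ip{x_{ij}}{v_{ij}}=0$ and
\begin{equation}\label{second}
\Omega(v)+2(c-1)\sum_E|R_{ij}|^{c-2}\ip{x_{ij}}{v_{ij}}^2\ge0 .
\end{equation}
Call a family \textit{affine} if it is the image of $x$ under an affine map.
By the first-order condition, affine families are $\Omega$-orthogonal to families that vanish on the anchors.
Consequently,
\begin{equation}\label{pyth}
\Omega(h-f)=\Omega(h)-\Omega(f)
\quad\text{if $f$ is affine and $h=f$ on the anchors.}
\end{equation}
If $h$ is also affine, we may exchange $h$ and $f$.
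Thus two affine families that agree on the anchors have the same energy.

\smallskip
\noindent\textit{Step 2: the directions.}
Take $A$ and $B$ from Lemma \ref{regress}, and put $w_i=p_i-A(x_i)$.
Let $L\subseteq\R^k$ consist of the vectors orthogonal both to $\R^d$ and to the range of the linear part of $B$.
Its dimension $\ell$ is at least $k-2d$.
Let $\Pi$ be the orthogonal projection onto $L$, and put $u_i=\Pi(x_i-B(p_i))$.
Then $u_{ij}=\Pi x_{ij}$, the family $u$ is constant on the anchors, and
\begin{equation}\label{wu}
|w|_c^2\le\frac{\sqrt d}2|\Delta|_V,\qquad|u|_c^2\le\frac{\sqrt k}2|\Delta|_V .
\end{equation}
Choose unit vectors $\theta_i\in L$ with $u_i=\Vert u_i\Vert\theta_i$, using the same vector for all anchors.
Let $P_i=\Pi-\theta_i\theta_i^T$, and let $P_0$ be its common value on the anchors.
For $1\le\alpha\le d$ and $1\le\beta\le k$, define
\[
v^{\alpha\beta}_i=w_i^\alpha P_ie_\beta ,
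\]
where $w_i^\alpha$ is the $\alpha$-th coordinate of $w_i$.

These directions move the anchors, so we subtract an infinitesimal rigid motion.
Let $\hat x_i\in\R^d$ consist of the first $d$ coordinates of $x_i$, and put $f_i=\hat x_i-A(\hat x_i)$.
The family $f$ is affine and equals $w$ on the anchors.
Its coordinates have the form $f_i^\alpha=\ip{\gamma_\alpha}{x_i}+\text{const}$ with $\gamma_\alpha\in\R^d$.
With $\xi_\beta=P_0e_\beta\in L$, set
\[
\tilde v^{\alpha\beta}_i=f_i^\alpha\xi_\beta-\ip{\xi_\beta}{x_i}\gamma_\alpha .
\]
This family is affine, equals $v^{\alpha\beta}$ on the anchors, and satisfies $\ip{x_{ij}}{\tilde v^{\alpha\beta}_{ij}}=0$.
The affine family $\ip{\xi_\beta}{x_i}$ vanishes on the anchors, so its energy is zero.
Since $\xi_\beta\perp\gamma_\alpha$, it follows that $\Omega(\tilde v^{\alpha\beta})=\Vert\xi_\beta\Vert^2\Omega(f^\alpha)$.

Apply \eqref{second} to $v^{\alpha\beta}-\tilde v^{\alpha\beta}$, use \eqref{pyth}, and sum over $\alpha$ and $\beta$.
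As $\sum_\beta\Vert\xi_\beta\Vert^2=\ell-1$, we obtain
\begin{equation}\label{summed}
\sum_{\alpha,\beta}\Omega(v^{\alpha\beta})-(\ell-1)\Omega(f)
+2(c-1)\sum_E|R_{ij}|^{c-2}\sum_{\alpha,\beta}\ip{x_{ij}}{v^{\alpha\beta}_{ij}}^2\ge0 .
\end{equation}

\smallskip
\noindent\textit{Step 3: the gain.}
Since $\operatorname{tr}(P_iP_j)=\ell-2+\ip{\theta_i}{\theta_j}^2$, we have
\[
\sum_{\alpha,\beta}\Vert v^{\alpha\beta}_{ij}\Vert^2
=(\ell-1)\Vert w_{ij}\Vert^2+2\ip{w_i}{w_j}\big(1-\ip{\theta_i}{\theta_j}^2\big).
\]
H\"older's inequality then gives
\begin{equation}\label{gain1}
\sum_{\alpha,\beta}\Omega(v^{\alpha\beta})\le(\ell-1)\Omega(w)+2\varepsilon^{c-1}|w|_c^2 .
\end{equation}
The affine family $h=A(x)+f$ agrees with both $p$ and $x$ on the anchors, and $w-f=p-h$.
By Step 1,
\begin{equation}\label{gain2}
\begin{aligned}
\Omega(w)-\Omega(f)&=\Omega(p)-\Omega(h)=\Omega(p)-\Omega(x)\\
&=-\sum_E\omega_{ij}(R_{ij}+\nu_{ij})\le-\varepsilon^{c-1}(\varepsilon-|\nu|_E).
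\end{aligned}
\end{equation}

\smallskip
\noindent\textit{Step 4: the cost.}
The vector $v_i^{\alpha\beta}$ lies in $L$ and is orthogonal to $u_i$.
Therefore $\ip{x_{ij}}{v^{\alpha\beta}_{ij}}=-\ip{u_i}{v_j^{\alpha\beta}}-\ip{u_j}{v_i^{\alpha\beta}}$, and
\[
\sum_{\alpha,\beta}\ip{x_{ij}}{v^{\alpha\beta}_{ij}}^2
=\Vert P_ju_iw_j^T+P_iu_jw_i^T\Vert_F^2
\le\big(\Vert u_i\Vert\Vert w_j\Vert+\Vert u_j\Vert\Vert w_i\Vert\big)^2 .
\]
The array in the last parentheses has $|\cdot|_V$-norm at most $2|u|_c|w|_c$.
Since $c\ge2$, H\"older's inequality gives
\begin{equation}\label{cost}
\sum_E|R_{ij}|^{c-2}\sum_{\alpha,\beta}\ip{x_{ij}}{v^{\alpha\beta}_{ij}}^2\le4\varepsilon^{c-2}|u|_c^2|w|_c^2 .
\end{equation}

\smallskip
\noindent\textit{Step 5: conclusion.}
Insert \eqref{gain1}--\eqref{cost} into \eqref{summed}, use \eqref{wu}, and divide by $\varepsilon^{c-2}$:
\begin{equation}\label{key}
(\ell-1)\,\varepsilon(\varepsilon-|\nu|_E)\le\sqrt d\,\varepsilon|\Delta|_V+2(c-1)\sqrt{dk}\,|\Delta|_V^2 .
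\end{equation}
In case (i), \eqref{stable} and \eqref{key} give
\[
k\le2d+1+\Lambda\sqrt d+2(c-1)\Lambda^2\sqrt{dk}\le4\Lambda d+2(c-1)\Lambda^2\sqrt{dk}.
\]
The hypothesis is equivalent to $k\ge2c\Lambda^2\sqrt{dk}$.
Hence $\Lambda\sqrt{dk}\le2d$, which contradicts $k\ge16d$.
So $\varepsilon=0$, and $\Delta=0$ by \eqref{stable}.

In case (ii), suppose that $\varepsilon>2|\nu|_E$.
Then $\varepsilon-|\nu|_E>\varepsilon/2$ and $|\Delta|_V\le\frac32\Lambda\varepsilon$, so \eqref{key} gives
\[
k\le6\Lambda d+9(c-1)\Lambda^2\sqrt{dk}.
\]
This contradicts $k\ge9c\Lambda^2\sqrt{dk}$.
Thus $\varepsilon\le2|\nu|_E$, and \eqref{stable} proves the claim.
\end{proof}

\begin{rem}
Without the projections $P_i$, Step 4 would contain the products $\Vert u_i\Vert\Vert w_i\Vert$ at a single node, which \eqref{wu} does not control.
Removing them is what frees the theorem from any assumption on how the points are spread.
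\end{rem}

\subsection{The Unit-Disk SNL Case}

The following argument uses affine dependencies inside cliques, as do the stress matrices of \cite{jm}.

\begin{thm}\label{disk}
Let $U$ be bounded, open and connected, and let $r>0$.
There is $\Lambda=\Lambda(U,r)$ such that, for any given anchors $a$ in $U$ and any $c\ge2$, the following holds in the unit-disk SNL case $(U,r,n,a)$ with probability tending to $1$ as $n\to\infty$.
The framework is $\Lambda$-stable, and for all $k\ge4c^2\Lambda^4d$, every second-order critical point of $\loss_k$ is a global minimizer.
\end{thm}
\begin{proof}
Here $C$ denotes constants that depend only on $U$ and $r$.
Cover $U$ by finitely many open balls $B_t$ of radius $r/4$ centered in $U$.
Write $t\sim t'$ if $B_t\cap B_{t'}\cap U\ne\emptyset$.
Since $U$ is connected, any two indices are joined by a chain for this relation.
Let $S_t$ be the set of sensors in $B_t$.
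By the law of large numbers, with probability tending to $1$, every $S_t$ has at least $|V|/C$ elements and an empirical covariance matrix $\succeq I/C$.
We assume this from now on.

Let $S$ be one of these sets, with mean $\bar p$ and covariance $\Sigma$.
For $i\in V$ and $s\in S$, put
\[
\lambda^i_s=\frac{1+(p_s-\bar p)^T\Sigma^{-1}(p_i-\bar p)}{|S|}.
\]
Then $\sum_s\lambda^i_s=1$, $\sum_s\lambda^i_sp_s=p_i$ and $|\lambda^i_s|\le C/|S|$.
For a configuration $x$ in any dimension, let $o_i=x_i-\sum_s\lambda_s^ix_s$.
Expanding the squared distances gives
\[
\Delta_{ij}-\sum_s\lambda^j_s\Delta_{is}-\sum_s\lambda^i_s\Delta_{js}+\sum_{s,s'}\lambda^i_s\lambda^j_{s'}\Delta_{ss'}=-2\ip{o_i}{o_j}.
\]
Let $D(i,S)$ and $D(S,S')$ be the averages of $|\Delta|$ over $\{i\}\times S$ and $S\times S'$.
The identity with $j=i$ shows that $\Vert o_i\Vert^2\le C(D(i,S)+D(S,S))$.
Using it again, with $2|\ip{o_i}{o_j}|\le\Vert o_i\Vert^2+\Vert o_j\Vert^2$, we get
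\begin{equation}\label{triangle}
|\Delta_{ij}|\le C\big(D(i,S)+D(j,S)+D(S,S)\big)\qquad\text{for all }i,j\in V .
\end{equation}

Put $\delta_i=|V|^{-1}\sum_{j:\{i,j\}\in E}|\Delta_{ij}|$, and let $\bar\delta$ be the mean of the $\delta_i$.
If $p_i\in B_t$, then $i$ is joined to all other sensors in $S_t$, so $D(i,S_t)\le C\delta_i$.
If $t\sim t'$, then $B_t\cup B_{t'}$ has diameter at most $r$, so $D(S_t,S_{t'})\le C\bar\delta$.
Taking $S=S_t$ in \eqref{triangle} and averaging over $j\in S_{t'}$ gives
\[
D(i,S_{t'})\le C\big(D(i,S_t)+\bar\delta\big)\qquad\text{for }t\sim t'.
\]
Following a chain, we obtain $D(i,S_t)\le C(\delta_i+\bar\delta)$ for all $i$ and $t$.
Then \eqref{triangle} yields $|\Delta_{ij}|\le C(\delta_i+\delta_j+\bar\delta)$.
By Jensen's inequality,
\[
|V|^2\bar\delta^{\,c}\le|V|\sum_i\delta_i^c\le|\Delta|_E^c .
\]
Therefore $|\Delta|_V\le3C|\Delta|_E$, and Theorem \ref{upper}(i) applies.
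\end{proof}

\section{The Threshold and Comparison with the SDR Method}\label{threshold}

It remains to bound the dimension from above when $c<2$.
The next lemma is the standard full-rank argument \cite{bm}, written so that it needs no differentiability.

\begin{lem}\label{full}
For every framework, every $c\ge1$ and every $k\ge n+d$, the function $\loss_k$ has no spurious local minimizer.
\end{lem}
\begin{proof}
Split each position as $x_i=(\hat x_i,u_i)\in\R^d\times\R^{k-d}$.
Let $X_2$ and $W$ be the matrices whose columns are $u_i$ and $\hat x_i-p_i$, where $i$ runs over the sensors.
For $t\in[0,1]$, put
\[
\Gamma(t)=(1-t)X_2^TX_2+t(1-t)W^TW .
\]
Since $k-d\ge n$, we can write $X_2=O\,\Gamma(0)^{1/2}$ with $O^TO=I_n$.
Define a continuous path of configurations starting at $x$ by
\[
\hat x_i(t)=(1-t)\hat x_i+tp_i,\qquad X_2(t)=O\,\Gamma(t)^{1/2}.
\]
Expanding gives $\Vert x_{ij}(t)\Vert^2=(1-t)\Vert x_{ij}\Vert^2+t\Vert p_{ij}\Vert^2$.
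Hence $\loss_k(x(t))=(1-t)^c\loss_k(x)$, and $x$ is not a local minimizer unless its loss is zero.
\end{proof}

Let $K_c(n,d)$ be the least integer $K\ge d$ such that $\loss_k$ has no spurious local minimizer for any $k\ge K$ and any complete framework in $\R^d$ with at most $n$ sensors.

\begin{thm}\label{main}
Let $d\ge2$ and $n\ge12d$.
If $1\le c<2$, then $n/12<K_c(n,d)\le n+d$.
If $c\ge2$, then $K_c(n,d)\le\lceil4c^2d\rceil$.
In particular, $K_c(n,d)$ is bounded in $n$ if and only if $c\ge2$.
\end{thm}
\begin{proof}
For $c<2$, apply Theorem \ref{lower} with $K=\lfloor n/12\rfloor$ and $m=d+1$, and then Lemma \ref{full}.
For $c\ge2$, apply Theorem \ref{upper}(i) with $\Lambda=1$.
\end{proof}

The SDR optimizes over $X\in\R^{d\times n}$ and $Y\succeq X^TX$.
Factoring $Y-X^TX=X_2^TX_2$ turns its feasible points into configurations in dimension $n+d$, and every configuration gives a feasible point with the same distances \cite{sy}.
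Each $\Delta_{ij}$ is affine in $(X,Y)$, so the SDR is convex for every $c\ge1$.
In these terms, $\Lambda$-stability is a linear error bound for the SDR.

If the anchors affinely span $\R^d$, then $\Delta=0$ forces $x=p$.
With such anchors, the true positions are the unique solution of the SDR on all the instances of Theorems \ref{lower} and \ref{random}.
On those of Theorem \ref{lower}, the direct augmentation still has spurious local minimizers with about $n^2/12$ variables.

For $c\ge2$, the comparison is different.
With noise, an optimal solution of the SDR satisfies $|\Delta-\nu|_E\le|\nu|_E$, and hence $|\Delta|_V\le2\Lambda|\nu|_E$.
By Theorem \ref{upper}(ii), every second-order critical point of the direct augmentation satisfies the same bound with $3$ in place of $2$, and $O(c^2\Lambda^4dn)$ variables are enough.

\section{Conclusions and Future Work}\label{conclusion}

For the purpose of removing spurious local minimizers, the advantage of second-order dimension augmentation depends on the loss.
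From outside degree two on, a number of variables linear in $n$ suffices on well-conditioned networks.
Below outside degree two, a quadratic number is needed in the worst case, even with complete and exact data.

The following questions remain open.
\begin{itemize}
\item A fixed region.

The region in Theorem \ref{random} depends on the dimension $K$.
We do not know whether, for $c<2$ and uniform sensors in a square, some fixed dimension removes all spurious local minimizers with high probability.

\item Exact constants and other inside degrees.

We have not determined the best constant in place of $1/12$, nor the true dependence of $K_c(n,d)$ on $c$ for $c>2$.
It would also be interesting to locate the boundary between bounded and unbounded dimension for $b\ne2$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{by} P.~Biswas and Y.~Ye.
Semidefinite programming for ad hoc wireless sensor network localization.
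In \emph{Proceedings of IPSN}, 2004.

\bibitem{bm} S.~Burer and R.~D.~C. Monteiro.
Local minima and convergence in low-rank semidefinite programming.
\emph{Mathematical Programming}, 103, 2005.

\bibitem{con} R.~Connelly.
Rigidity and energy.
\emph{Inventiones Mathematicae}, 66, 1982.

\bibitem{cris} C.~Criscitiello.
Doubling the dimension yields a benign landscape for the squared-stress.
arXiv:2608.16799, 2026.

\bibitem{cmrb} C.~Criscitiello, A.~D. McRae, Q.~Rebjock, and N.~Boumal.
Sensor network localization has a benign landscape after low-dimensional relaxation.
\emph{Mathematical Programming}, 2026. arXiv:2507.15662.

\bibitem{eo} M.~Ehler and K.~A. Okoudjou.
Minimization of the probabilistic $p$-frame potential.
\emph{Journal of Statistical Planning and Inference}, 142, 2012.

\bibitem{jm} A.~Javanmard and A.~Montanari.
Localization from incomplete noisy distance measurements.
\emph{Foundations of Computational Mathematics}, 13, 2013.

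\bibitem{lzy} M.~Lei, J.~Zhang, and Y.~Ye.
Blessing of high-order dimensionality: from non-convex to convex optimization for sensor network localization.
arXiv:2308.02278, 2023.

\bibitem{mtg} J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves.
Almost global consensus on the $n$-sphere.
\emph{IEEE Transactions on Automatic Control}, 63, 2018.

\bibitem{mcrae} A.~D. McRae.
Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization.
Preprint, 2025.

\bibitem{mb} A.~D. McRae and N.~Boumal.
Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs.
\emph{SIAM Journal on Optimization}, 34, 2024.

\bibitem{osv} L.~O'Carroll, V.~Srinivas, and A.~Vijayaraghavan.
The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{sy} A.~M.-C. So and Y.~Ye.
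Theory of semidefinite programming for sensor network localization.
\emph{Mathematical Programming}, 109, 2007.

\bibitem{song} M.~Song, D.~S. Gon\c{c}alves, W.~L. Jung, C.~Lavor, A.~Mucherino, and H.~Wolkowicz.
On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems.
\emph{Linear Algebra and its Applications}, 727, 2025.

\bibitem{wdj} P.~Wang, M.~D\'iaz, and L.~Jiang.
Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization.
arXiv:2611.01384, 2026.

\bibitem{yz} L.~Yan and H.~Zhao.
One extra dimension suffices for the complete-graph squared-stress.
arXiv:2610.06531, 2026.

\end{thebibliography}

\end{document}
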